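# A Williamson theorem for hierarchical Archimedean copulas with large groups and power links of exponent at most one half

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two-level hierarchical Archimedean copulas with $J$ groups, outer generator $\varphi$ and inner generators $\varphi((c_j+s)^{\alpha_j}-c_j^{\alpha_j})$, where $c_j\ge 0$ and $0<\alpha_j<1$. If at most one exponent exceeds $1/2$, we determine all $\varphi$ that yield a copula for all group sizes. They are the mixtures, with unique mixing law, of rescaled and shifted copies of one explicit generator, which is $J$-monotone but not $(J+1)$-monotone. The threshold is sharp: if two exponents exceed $1/2$, the condition is still necessary but no longer sufficient. When all exponents are at most $1/2$, we give an exact simulation algorithm. We also obtain a continuum of nesting conditions that cannot be weakened and, for $c_j=0$ and at most one exponent above $1/2$, the most negative Archimedean dependence that is possible between groups of arbitrary size.

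**Keywords:** hierarchical Archimedean copula, nesting condition, Williamson transform, multivariate Laplace transform, simulation

**MSC:** 60E10, 62H05, 26A48, 65C10

## 1 Introduction

For exchangeable Archimedean copulas it is known exactly which generators are admissible. In dimension $n$ they are the scale mixtures of $(1-x)_+^{n-1}$, see [14, 22], and in all dimensions at once they are the scale mixtures of $e^{-x}$, see [11]. Each of these theorems also provides a stochastic model and a simulation algorithm.

Hierarchical Archimedean copulas [9] join $J$ Archimedean groups by means of an outer generator. Their theory rests on sufficient conditions [3, 7, 12, 13, 17], as does recent work on inference [6, 23]. All of these conditions demand a great deal of the outer generator. It must be completely monotone in [3, 7, 12, 13], and $d$-monotone in [17], where $d$ is the total dimension. If the groups may be arbitrarily large, each condition therefore forces complete monotonicity and excludes negative dependence between groups, although the outer copula has only $J$ arguments. Mai [12] removes complete monotonicity from the inner generators in the known simulation algorithms and names its removal from the outer generator as an open problem.

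Behind that problem lies the question of which outer generators are admissible at all. We study it for arbitrarily large groups and inner generators $\varphi\circ g_j$ with the *power links*

$$g_j(s)=(c_j+s)^{\alpha_j}-c_j^{\alpha_j},\qquad c_j\ge0,\quad 0<\alpha_j<1. \tag{1}$$

These are the links of the nested Gumbel family ($c_j=0$), the nested Clayton family ($c_j=1$) and the (tilted) outer power families [6, 8]. The contributions are as follows.

- If at most one exponent exceeds $1/2$, the admissible outer generators are exactly the mixtures built from one explicit generator. For $c_j=0$ this representation interpolates between the two classical theorems above. It fails whenever two exponents exceed $1/2$.
- If all exponents are at most $1/2$, every admissible model can be simulated exactly from its mixing variable. The latent vector has $J$ components, whatever the group sizes.
- Every $\alpha\in(0,1/2]$ yields a pair of conditions, one on the outer generator and one on general links, that is sufficient for all group sizes. Neither condition can be weakened while the other is kept.
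- Large groups can be negatively dependent on each other. If $c_j=0$ and at most one exponent exceeds $1/2$, there is a smallest admissible outer copula, which we identify.

The closest earlier results concern characteristic functions. Cambanis, Keener and Simons [2] describe those that depend only on the $\ell_1$-norm as scale mixtures of one function, and Gneiting [5] expresses that function as an iterated integral. When all $\alpha_j=1/2$, our latent vector is the reciprocal Dirichlet vector used in [2]. For the other exponents we know of no earlier counterpart.

Section 2 collects background and compares the old and new conditions. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Mathematical preliminaries and existing conditions

Throughout, $J\ge2$ is fixed, and complex powers are principal values.

### 2.1 Mathematical background

As in [12], $\Phi_n$ is the set of $n$-monotone functions $\varphi$ on $[0,\infty)$ that are continuous with $\varphi(0)=1$ and $\varphi(\infty)=0$, and $\Phi_\infty=\bigcap_n\Phi_n$. The members of $\Phi_n$ are the Williamson-$n$-transforms $\mathbb E[(1-x/R)_+^{n-1}]$ of positive random variables $R$. They are also the generators for which

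$$C_{\varphi,n}(u_1,\dots,u_n)=\varphi\big(\varphi^{-1}(u_1)+\dots+\varphi^{-1}(u_n)\big)$$

is a copula [14].

A *link* is an increasing bijection of $[0,\infty)$. Given $\varphi\in\Phi_J$, links $g_1,\dots,g_J$ and index groups $G_1,\dots,G_J$ of sizes $d_1,\dots,d_J$, we put $\varphi_j=\varphi\circ g_j$ and

$$C(\vec u)=C_{\varphi,J}\big(C_{\varphi_1,d_1}(\vec u_1),\dots,C_{\varphi_J,d_J}(\vec u_J)\big). \tag{2}$$

We call $\varphi$ *compatible* with the links if (2) is a copula for all $d_1,\dots,d_J\in\mathbb N$.

We use three standard facts.

**(F1)** A smooth function on an open orthant is *completely monotone* if its partial derivatives of order $k$ have the sign $(-1)^k$ for all $k\ge0$. This holds if and only if it is the Laplace transform of a positive measure on $[0,\infty)^n$, which is then unique [19, Theorem 2.2]. A continuous function on $[0,\infty)^n$ whose mixed differences alternate in this way is the Laplace transform of a finite measure [1, Chapter 4]. Complete monotonicity is preserved by products, and by mixtures and pointwise limits whenever these are finite.

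**(F2)** A function $b\ge0$ on $(0,\infty)$ is a *Bernstein function* if $b'$ is completely monotone, or equivalently if $e^{-rb}$ is completely monotone for all $r>0$. Then $b^\gamma$ is a Bernstein function for $0<\gamma\le1$. Substituting a positive Bernstein function for one variable preserves complete monotonicity [18, Chapter 3]. For $y>0$ and $0<\alpha<1$, the function $(s^\alpha+y)^{1/\alpha}$ maps the upper half-plane into itself, so it is a Bernstein function [18, Theorem 6.2]. Its derivative tends to one, so $(s^\alpha+y)^{1/\alpha}-s$ is a Bernstein function as well.

**(F3)** If the Laplace transform of a positive measure on $[0,\infty)$ agrees for large arguments with a function that is real analytic on $(a,\infty)$, then the two agree on all of $(a,\infty)$. This follows from Landau's theorem that the abscissa of convergence is a singular point [21, Chapter II, Theorem 5b].

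The next lemma is essentially the limiting case of Ressel's multivariate Williamson theorem [16].

**Lemma 2.1** (Group frailties). *The generator $\varphi$ is compatible with $g_1,\dots,g_J$ if and only if*

$$f(\vec s)=\varphi\big(g_1(s_1)+\dots+g_J(s_J)\big)$$

*is the Laplace transform of a random vector $\vec V$ on $(0,\infty)^J$. In that case, let $\epsilon_i$ be iid unit exponentials independent of $\vec V$. Then the variables $U_i=\varphi_j(\epsilon_i/V_j)$, $i\in G_j$, have distribution function (2).*

*Proof.* With $u_i=\varphi_j(x_i)$ for $i\in G_j$, we have

$$C(\vec u)=f\Big(\sum_{i\in G_1}x_i,\dots,\sum_{i\in G_J}x_i\Big).$$

If $\vec V$ exists, the right side is the survival function of the variables $\epsilon_i/V_j$. This proves sufficiency and the last claim.

Conversely, consider a box that has, in group $j$, one side $[0,\varphi_j(s_j)]$ and further sides $(\varphi_j(h_i),1]$. Its $C$-volume is $(-1)^k$ times the mixed difference of $f$ at $\vec s$ with increments $h_i$, where $k$ is the number of increments. All mixed differences arise in this way, so (F1) provides $\vec V$. Finally, $\mathbb P(V_j=0)=\varphi_j(\infty)=0$. $\square$

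### 2.2 Overview of known and new results

For $0<\alpha<1$ define $\omega_1(x)=\exp(-x^{1/\alpha})$ and

$$\omega_n(x)=\frac{1}{\alpha\,\Gamma((n-1)\alpha)}\int_x^\infty (y-x)^{n-2}\exp(-y^{1/\alpha})\,dy,\qquad n\ge2. \tag{3}$$

Then $\omega_n(0)=1$, and $\omega_{n+1}(x)$ is a constant multiple of $\int_x^\infty\omega_n(y)\,dy$. We write $\omega=\omega_J$.

Integration by parts shows that $\omega$ is the Williamson-$J$-transform of $\xi^\alpha$, where $\xi$ is gamma distributed with shape $1+(J-1)\alpha$ and unit scale. Since $\omega_1$ is not convex, $\omega\in\Phi_J\setminus\Phi_{J+1}$. The function $\omega$ tends to $(1-x)_+^{J-1}$ as $\alpha\downarrow0$ and to $e^{-x}$ as $\alpha\uparrow1$.

We compare the following conditions. The labels with subscripts are those of [12].

- Conditions on the outer generator:
  - $(O_0)$ $\varphi\in\Phi_d$ with $d=d_1+\dots+d_J$.
  - $(O_1)$ $\varphi\in\Phi_\infty$.
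  - $(O(\alpha,\kappa))$, for $\kappa\ge0$: $\varphi\in\Phi_J$ is smooth on $(0,\infty)$, and $t\mapsto(-1)^{J-1}\varphi^{(J-1)}(t^\alpha-\kappa)$ is completely monotone on $(\kappa^{1/\alpha},\infty)$.
- Conditions on the links:
  - $(I_1)$ Each $g_j$ is $d_j$-alternating in the sense of [12].
  - $(I_3)$ Each $g_j$ is a Bernstein function.
  - $(I(\alpha))$ Each $g_j^{1/\alpha}$ is a Bernstein function.

Known results ($\diamond$) and new results ($*$) are related as follows.

- $\diamond$ $O_1\cap I_3$ is sufficient and can be simulated [13].
- $\diamond$ $O_0\cap I_1$ is sufficient [17], and $O_1\cap I_1$ can be simulated [12].
- $\diamond$ If $\varphi$ is the Laplace transform of an $\mathbb N$-valued variable, weaker conditions on the links suffice [3, 12].
- $*$ For power links, $O(\max_j\alpha_j,\sum_jc_j^{\alpha_j})$ is necessary for compatibility. It is sufficient exactly when at most one exponent exceeds $1/2$ (Theorem 3.1).
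- $*$ For power links with $\max_j\alpha_j\le1/2$, all compatible models can be simulated (Theorem 3.6).
- $*$ For $\alpha\le1/2$, $O(\alpha,0)\cap I(\alpha)$ is sufficient and maximal (Corollary 3.8).

### 2.3 Existing algorithms and idea for relaxation

In the algorithms of [3, 12, 13] the groups are independent given one positive variable, and $\varphi$ is the Laplace transform of that variable. Lemma 2.1 asks for less, namely for some joint law of $J$ frailties. We will show that $\omega(s_1^\alpha+\dots+s_J^\alpha)$ is the Laplace transform of a vector $\vec Z$ when $\alpha\le1/2$. This vector takes over the role that the uniform law on the simplex has in [14].

The vector $\vec Z$ is built one component at a time, so the essential step is bivariate. For that step we invert a Laplace transform along a path of steepest descent, as is classical for stable densities [10, 24]. Positivity then follows from a concavity property of the path, by a rescaling argument like the one behind Opial's criterion for monotone period functions [15].

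## 3 Outer generators beyond the completely monotone case

**Theorem 3.1** (Characterization). *Let $\varphi\in\Phi_J$, and let the links be given by (1) with $1>\alpha:=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_J>0$. Put $\kappa=\sum_jc_j^{\alpha_j}$ and consider the following statements.*

*(i) $\varphi$ is compatible with the links.*

*(ii) $\varphi$ satisfies $O(\alpha,\kappa)$.*

*(iii) There is a positive random variable $M$ such that*

$$\varphi(x)=\mathbb E\left[\frac{\omega(M(x+\kappa))}{\omega(M\kappa)}\right],\qquad x\ge0. \tag{4}$$

*Then (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii), and the law of $M$ is unique. If $\alpha_2\le1/2$, all three statements are equivalent. If $\alpha_2>1/2$, the generator (4) with $M=1$ violates (i).*

For $\kappa=0$, statement (iii) says that the radial variable of $C_{\varphi,J}$ has the law of $\xi^\alpha/M$, with $\xi$ and $M$ independent. Setting $\alpha=1$ formally gives the familiar Erlang quotient that characterizes $\Phi_\infty$. Letting $\alpha\downarrow0$ shows that every member of $\Phi_J$ is a pointwise limit of compatible outer generators.

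From now on we write $p=1/\alpha$.

### 3.1 Two bivariate Laplace transforms

Let first $\alpha\le1/2$, so that $p\ge2$, and fix $v>1$. The function

$$I(\theta)=\frac{\sin p\theta}{\sin^p\theta}=\operatorname{Im}(\cot\theta+i)^p,\qquad 0<\theta<\pi/p,$$

decreases strictly from $\infty$ to $0$. Indeed, its derivative with respect to $a=\cot\theta$ is $p\operatorname{Im}(a+i)^{p-1}>0$. For $\lambda>0$ define $\theta_1>\theta_2$ by

$$I(\theta_1)=\lambda/v,\qquad I(\theta_2)=\lambda,$$

and put

$$a_k=\cot\theta_k,\qquad \eta=\frac1{a_2-a_1},\qquad z=\eta\,(a_1+i),\qquad y=\eta^p.$$

Then $1+z=\eta(a_2+i)$. Consequently

$$w:=(1+z)^p-vz^p=y\,\lambda\,(\cot p\theta_2-\cot p\theta_1) \tag{5}$$

is real and positive.

**Lemma 3.2** (Concavity along the path). *Let $p\ge 2$. The map $\lambda\mapsto y$ is a decreasing bijection of $(0,\infty)$. The function $\Lambda$ defined by $w=\Lambda(y)$ is strictly increasing and concave, and*

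$$\lim_{y\to\infty}\frac{\Lambda(y)}{y}=\ell:=\frac{v-1}{\sin^p(\pi\alpha)}.$$

*As $y\downarrow0$, $z$ tends to a positive number $z_0$. As $y\to\infty$, we have $|z|\to\infty$ and $\arg z\to\pi/p$.*

*Proof.* For $k=1,2$ let

$$\zeta_k=\frac{(a_k+i)^{p-1}}{I(\theta_k)}=\frac{\sin\theta_k}{\sin p\theta_k}\,e^{i(p-1)\theta_k},\qquad h_k=\operatorname{Im}\zeta_k=\frac1{\cot\theta_k+\cot((p-1)\theta_k)}.$$

Then $h_1>h_2>0$ and

$$1-\bar\zeta_k=h_k(a_k+i). \tag{6}$$

A dot denotes differentiation with respect to $\lambda$. The equations defining $\theta_k$ give $\dot a_k=1/(p\lambda h_k)$. Hence $\dot a_2>\dot a_1$ and $\dot y<0$.

As $\lambda\downarrow0$, both angles tend to $\pi/p$. Thus $\eta\to\infty$ and $w/y=(a_2+i)^p-v(a_1+i)^p\to\ell$. As $\lambda\to\infty$, we have $a_k\to\infty$ and $I(\theta_k)\sim pa_k^{p-1}$, so that $a_2/a_1\to v^{1/(p-1)}$. Thus $\eta\to0$ and $z\to z_0=1/(v^{1/(p-1)}-1)$. This proves all limit statements.

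Put $\Delta=\zeta_1-\zeta_2$ and

$$D=(a_2+i)^{p-1}-v(a_1+i)^{p-1}=-\lambda\Delta.$$

Differentiating (5) gives $p\eta^{p-1}\dot z=\dot w/D$. Taking imaginary parts, we find $\dot y=\dot w\operatorname{Im}(1/D)$, that is,

$$\frac1{\Lambda'(y)}=\operatorname{Im}\frac1D=\frac{h_1-h_2}{\lambda|\Delta|^2}>0.$$

For concavity we must show that $\operatorname{Im}(1/D)$ is non-increasing in $\lambda$. By (6), $\dot D=(1-\alpha)(T_2-T_1)$ with $T_k=\zeta_k/(1-\bar\zeta_k)$. Therefore

$$\frac{d}{d\lambda}\frac1D=\frac{(1-\alpha)(T_1-T_2)\bar\Delta^2}{\lambda^2|\Delta|^4},$$

and it remains to prove

$$\operatorname{Im}(T_1\bar\Delta^2)\le\operatorname{Im}(T_2\bar\Delta^2). \tag{7}$$

Let $\theta_0=\theta_1-\theta_2$. The positive numbers

$$P=\operatorname{Im}\big(\Delta(1-\bar\zeta_k)\big)=|1-\zeta_1||1-\zeta_2|\sin\theta_0,\qquad Q=\operatorname{Im}(\Delta\bar\zeta_k)=|\zeta_1||\zeta_2|\sin((p-1)\theta_0)$$

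do not depend on $k$. Expanding $\Delta$ in the real basis $\zeta_k,\,1-\zeta_k$ gives $h_k\Delta=P\zeta_k-Q(1-\zeta_k)$. Hence

$$h_k^2\,T_k\bar\Delta^2=P^2|\zeta_k|^2\frac{\bar\zeta_k}{1-\bar\zeta_k}-2PQ|\zeta_k|^2+Q^2\zeta_k(1-\bar\zeta_k).$$

With $\rho(\theta)=\sin\theta/\sin((p-1)\theta)$ we have $|\zeta_k|/|1-\zeta_k|=\rho(\theta_k)$, and so

$$\operatorname{Im}(T_k\bar\Delta^2)=\frac{Q^2-\rho(\theta_k)^2P^2}{h_k}.$$

The logarithmic derivative of $\rho$ is $\cot\theta-(p-1)\cot((p-1)\theta)$. It is non-negative, because $p-1\ge1$ and $x\cot x$ decreases on $(0,\pi)$. It follows that $\rho(\theta_1)\ge\rho(\theta_2)$ and

$$\frac QP=\frac{\rho(\theta_1)\rho(\theta_2)}{\rho(\theta_0)}\ge\rho(\theta_2).$$

Thus $Q^2-\rho(\theta_2)^2P^2\ge\max\{0,\,Q^2-\rho(\theta_1)^2P^2\}$. Together with $h_1>h_2>0$, this gives (7). $\square$

The concavity allows us to define a random variable. Let $B\sim\mathrm{Beta}(\alpha,1-\alpha)$ and $H\sim\mathcal U[0,1]$ be independent. By Lemma 3.2, the chord slope

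$$\sigma(y)=\frac{\Lambda(y)-\Lambda(By)}{(1-B)y}$$

is continuous and non-increasing in $y$, with limit $\ell$. With $\Lambda(0):=\Lambda(0+)$ we set

$$Y=\inf\{y>0:\ H^p\sigma(y)\le\ell\},\qquad W_v=\Lambda(Y). \tag{8}$$

Both variables are finite almost surely.

**Lemma 3.3** (The case $\alpha\le1/2$). *For $0<\alpha\le1/2$ and $s,t>0$,*

$$s^{\alpha-1}\exp\big(-(s^\alpha+t^\alpha)^p\big)=\frac1{\Gamma(1-\alpha)}\int_1^\infty(v-1)^{-\alpha}\,\mathbb E\big[e^{-sv-tW_v}\big]\,dv. \tag{9}$$

*In particular, the left side is completely monotone in $(s,t)$.*

*Proof.* Since $\ell^\alpha\sin(\pi\alpha)=(v-1)^\alpha$, we have for $y>0$

$$\mathbb P(Y\le y)=\mathbb E\big[(\ell/\sigma(y))^\alpha\big]=\frac{(v-1)^\alpha}{\pi}\int_0^y\big(\Lambda(y)-\Lambda(x)\big)^{-\alpha}x^{\alpha-1}\,dx.$$

We insert this into $\mathbb E[e^{-tW_v}]=t\int_0^\infty e^{-tw}\,\mathbb P(W_v\le w)\,dw$. Tonelli's theorem gives

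$$\frac{(v-1)^{-\alpha}}{\Gamma(1-\alpha)}\,\mathbb E[e^{-tW_v}]=\frac{t^\alpha}\pi\int_0^\infty e^{-t\Lambda(y)}y^{\alpha-1}\,dy. \tag{10}$$

Now fix $t$ and put $b(s)=(s^\alpha+t^\alpha)^p-s$. By (F1) and (F2), the left side of (9), which equals $e^{-s}s^{\alpha-1}e^{-b(s)}$, is the Laplace transform of a measure on $[1,\infty)$. The function $b$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, and

$$b(s)=pt^\alpha s^{1-\alpha}(1+o(1))$$

uniformly as $|s|\to\infty$. The transform is therefore integrable on vertical lines in the right half-plane. So the measure has the continuous density

$$q(v)=\frac1\pi\operatorname{Im}\int_{s_0}^{s_0+i\infty}s^{\alpha-1}e^{(v-1)s-b(s)}\,ds,$$

where $s_0>0$ is arbitrary.

Given $v>1$, choose $s_0=tz_0^p$ and move the half-line to the path $s=tz^p$, $0<y<\infty$. By Lemma 3.2, this path starts at $s_0$, stays in the upper half-plane and tends to infinity with $\arg s\to\pi$. On the connecting arcs $|s|=R$, $\operatorname{Re}s\le s_0$, the real part of $(v-1)s-b(s)$ is at most a negative multiple of $R^{1-\alpha}$ for large $R$. To see this, choose $\delta>0$ with $(1-\alpha)(\pi/2+\delta)<\pi/2$. The term $-b(s)$ gives the bound where $\arg s\le\pi/2+\delta$, and the term $(v-1)s$ gives it elsewhere. Hence the deformation is justified.

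On the new path the exponent equals $-tw=-t\Lambda(y)$, which is real, and $s^{\alpha-1}ds=pt^\alpha dz$. Since $\operatorname{Im}z=y^\alpha$, the density $q(v)$ equals the right side of (10). This proves (9). $\square$

The next lemma allows one exponent to exceed $1/2$.

**Lemma 3.4** (The case $\alpha>1/2$). *For $1/2<\alpha<1$, the function $t^{-1/2}\exp(-(s^\alpha+\sqrt t)^p)$ is completely monotone in $(s,t)$.*

*Proof.* Let $\mathcal K$ be the set of functions $F$ on $(0,\infty)$ for which $F(s^\alpha)$ is completely monotone. These are the mixtures of $\exp(-rx^p)$, $r\ge0$. We first show that, for $\delta>0$, the operator

$$\mathcal T_\delta F(x)=F(x+\delta)-\delta F'(x+\delta)$$

maps $\mathcal K$ into itself. It suffices to consider $F(x)=\exp(-rx^p)$ with $r>0$.

For the Bernstein function $N=N(s)=(s^\alpha+\delta)^p$, the binomial series gives

$$s=N(1-\delta N^{-\alpha})^p=N-p\delta N^{1-\alpha}+\Sigma,\qquad \Sigma=\sum_{k\ge2}\binom pk(-\delta)^kN^{1-k\alpha}.$$

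Since $1<p<2$, all coefficients in $\Sigma$ are positive and all exponents are negative. Hence $\Sigma$ is completely monotone in $s$, and so is $e^{r\Sigma}$. With $X=rp\delta N^{1-\alpha}$ we obtain

$$\mathcal T_\delta F(s^\alpha)=(1+X)e^{-rN}=e^{-rs}\cdot e^{r\Sigma}\cdot(1+X)e^{-X}.$$

Here $X^2$ is a Bernstein function, because $2-2\alpha<1$. The positive function $(1+\sqrt x)e^{-\sqrt x}$ is completely monotone, because its derivative is $-e^{-\sqrt x}/2$. So all three factors are completely monotone, as claimed.

Now take $F(x)=(1+x^p/k)^{-k}\in\mathcal K$ with $k\in\mathbb N$. Since $1<p<2$, this function is holomorphic on the right half-plane, continuous on its closure, and of order $O(|x|^{-p})$ there. Cauchy's formula yields

$$F(x)=\int_0^\infty e^{-mx}\chi(m)\,dm,\qquad \chi(m)=\frac1{2\pi}\int_{\mathbb R}e^{im\tau}F(i\tau)\,d\tau,$$

and $\chi$ is bounded. The operator $\mathcal T_\delta$ multiplies $\chi(m)$ by $(1+\delta m)e^{-\delta m}\in(0,1]$. For $u>0$, apply it $n$ times with $\delta=(2un)^{-1/2}$ and let $n\to\infty$. By dominated convergence,

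$$F_u(x):=\int_0^\infty e^{-mx-m^2/(4u)}\chi(m)\,dm$$

belongs to $\mathcal K$.

From $\int_0^\infty e^{-tu-m^2/(4u)}(\pi u)^{-1/2}du=t^{-1/2}e^{-m\sqrt t}$ and Fubini's theorem we get

$$t^{-1/2}F(s^\alpha+\sqrt t)=\int_0^\infty e^{-tu}F_u(s^\alpha)(\pi u)^{-1/2}\,du.$$

The right side is completely monotone in $(s,t)$. Letting $k\to\infty$ completes the proof. $\square$

### 3.2 Proof of the characterization

*Proof of Theorem 3.1.* Write $\psi=(-1)^{J-1}\varphi^{(J-1)}$.

*(ii) $\Leftrightarrow$ (iii).* By (F1), statement (ii) means that

$$\psi(x)=\int \exp\big(-r(x+\kappa)^p\big)\,\mu(dr),\qquad x>0,$$

for a unique measure $\mu$ on $[0,\infty)$. Since $\varphi\in\Phi_J$, the functions $\varphi,\dots,\varphi^{(J-1)}$ vanish at infinity. Hence $\mu(\{0\})=0$, and $J-1$ integrations give

$$\varphi(x)=\gamma\int r^{-(J-1)\alpha}\,\omega\big(r^\alpha(x+\kappa)\big)\,\mu(dr),\qquad \gamma=\frac{\alpha\Gamma((J-1)\alpha)}{(J-2)!}.$$

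Letting $x\downarrow0$ shows that $\gamma r^{-(J-1)\alpha}\omega(r^\alpha\kappa)\mu(dr)$ is a probability measure. Taking its image under $r\mapsto r^\alpha$ as the law of $M$ gives (4). These steps can be reversed, which proves the equivalence and the uniqueness.

*(i) $\Rightarrow$ (ii).* Let $\vec V$ be as in Lemma 2.1. Since $\varphi\circ g_1$ is a Laplace transform, $\varphi$ is real analytic on $(0,\infty)$. If $t_j\ge c_j$ for all $j$, then

$$\mathbb E\Big[\exp\Big(-\sum_j(t_j-c_j)V_j\Big)\Big]=\varphi\Big(\sum_jt_j^{\alpha_j}-\kappa\Big). \tag{11}$$

Applying (F3) along the lines $u\mapsto\vec t+u(1,\dots,1)$ extends (11) to all $\vec t\in(0,\infty)^J$ with $\sum_jt_j^{\alpha_j}>\kappa$. In particular, (11) holds for $t_1>\kappa^p$ and arbitrary $t_2,\dots,t_J>0$.

Differentiating once in each of $t_2,\dots,t_J$ shows that

$$\psi\Big(\sum_jt_j^{\alpha_j}-\kappa\Big)\prod_{j\ge2}t_j^{\alpha_j-1} \tag{12}$$

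is completely monotone on this orthant. So $t_1\mapsto\psi(t_1^\alpha+y-\kappa)$ is completely monotone on $(\kappa^p,\infty)$ for every $y>0$. Letting $y\downarrow0$ gives (ii).

*(iii) $\Rightarrow$ (i) for $\alpha_2\le1/2$.* Put

$$F_\beta(s,t)=t^{\beta-1}\exp\big(-(s^\alpha+t^\beta)^p\big),\qquad \beta_0=\min\{\alpha,1/2\}.$$

The function $F_{\beta_0}$ is completely monotone, by Lemma 3.3 with $s$ and $t$ interchanged or by Lemma 3.4. For $0<\beta\le\beta_0$ the same is true of

$$F_\beta(s,t)=t^{\beta/\beta_0-1}F_{\beta_0}(s,t^{\beta/\beta_0}).$$

This covers $\beta=\alpha_2,\dots,\alpha_J$. After rescaling $s$ and $t$, we obtain for all $k\ge2$ and $r\ge0$ (the case $r=0$ being trivial) a positive measure $\nu_{k,r}$ with

$$t^{\alpha_k-1}\exp\big(-r(s^\alpha+t^{\alpha_k})^p\big)=\int e^{-su-tv}\,\nu_{k,r}(du,dv). \tag{13}$$

Define

$$K_{k,r}(t_1,\dots,t_k)=\exp\Big(-r\Big(\sum_{j\le k}t_j^{\alpha_j}\Big)^p\Big)\prod_{j=2}^kt_j^{\alpha_j-1}.$$

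Then $K_{1,r}=e^{-rt_1}$. Inserting $s=(\sum_{j<k}t_j^{\alpha_j})^p$ into (13) gives

$$K_{k,r}=\int K_{k-1,u}\,e^{-t_kv}\,\nu_{k,r}(du,dv).$$

By induction, $K_{J,r}$ is completely monotone.

For $r=m^p>0$, integrate $K_{J,r}$ over $(t_j,\infty)$ in each of the variables $j=2,\dots,J$. This preserves complete monotonicity, and by (3) the result is a positive multiple of $\omega(m\sum_jt_j^{\alpha_j})$. We now put $t_j=c_j+s_j$, divide by $\omega(m\kappa)$ and integrate with respect to the law of $M$. It follows that $\varphi(\sum_jg_j(s_j))$ is completely monotone. This function is continuous on $[0,\infty)^J$, equals one at the origin and vanishes as any $s_j\to\infty$. So it is the Laplace transform of a positive random vector, and Lemma 2.1 gives (i).

*Failure for $\alpha_2>1/2$.* Suppose that $\varphi=\omega(\cdot+\kappa)/\omega(\kappa)$ satisfies (i). Since $\omega$ is real analytic on $(0,\infty)$, (F3) shows that the left side of (11) equals $\omega(\sum_jt_j^{\alpha_j})/\omega(\kappa)$ on all of $(0,\infty)^J$. As in (12), $K_{J,1}$ is then completely monotone. Fix $t_3,\dots,t_J$, divide by $\prod_{j\ge3}t_j^{\alpha_j-1}$ and let these variables tend to zero. We find that $F_\beta$ is completely monotone for $\beta=\alpha_2$.

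The function

$$E(s,t)=(\partial_s+1)^2F_\beta(s,t)=t^{\beta-1}e^{-s}\,\partial_s^2\exp\big(s-(s^\alpha+t^\beta)^p\big)$$

is completely monotone too, since the operator multiplies the representing measure by a square. In particular, $E$ is non-negative and non-increasing in $t$.

For fixed $s>0$, the expression $\partial_s^2\exp(s-(s^\alpha+y)^p)$ is smooth in $y$ near zero and vanishes at $y=0$. Hence $E(s,t)=O(t^{2\beta-1})\to0$ as $t\downarrow0$, which forces $E\equiv0$. So $\exp(s-(s^\alpha+1)^p)$ is affine in $s$. This is impossible, because the function is positive and tends to zero as $s\to\infty$. $\square$

**Example 3.5.** Let $J=2$ and $g_j(s)=\sqrt{c_j+s}-\sqrt{c_j}$. Let $\varphi(x)=(1+\vartheta)/(e^x+\vartheta)$ with $0<\vartheta\le1$, which generates the Ali–Mikhail–Haq copula with negative parameter $-\vartheta$. Then (2) is a copula for all group sizes if and only if

$$\vartheta\le\exp(-\sqrt{c_1}-\sqrt{c_2}).$$

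Indeed, $-\varphi'(\sqrt t-\kappa)$ is a positive multiple of $\cosh^{-2}((\sqrt t+\delta)/2)$, where $\delta=-\log\vartheta-\kappa$. For $\delta=0$ this function is completely monotone, because

$$\cosh(\sqrt t/2)=\prod_{k\ge1}\Big(1+\frac t{(2k-1)^2\pi^2}\Big).$$

For $\delta>0$ we substitute the Bernstein function $(\sqrt t+\delta)^2$. For $\delta<0$, complete monotonicity on $(\kappa^2,\infty)$ would extend to $(0,\infty)$ by (F3), but the function increases on $(0,\delta^2)$.

### 3.3 Simulation

**Theorem 3.6** (Simulation under $O(\alpha,\kappa)$). *In the setting of Theorem 3.1, assume $\alpha=\alpha_1\le1/2$ and let $\varphi$ be given by (4). The following algorithm terminates almost surely and returns a vector with distribution function (2).*

1. *Draw $M$.*
2. *Start with the one-dimensional vector $\vec Z=(1)$. For $k=0,\dots,J-2$:*
   - *Draw $A$ with $1/A\sim\mathrm{Beta}(\alpha,1-\alpha)$, and then draw $W$ from (8) with $v=A$.*
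   - *Accept $(A,W)$ with probability $W^{-k\alpha}$, and otherwise draw a new pair.*
   - *After acceptance, replace $\vec Z$ by $(W\vec Z,A)$.*
3. *Draw independent $S_j$ with Laplace transforms $\exp(-s^{\alpha_j/\alpha})$, and put $V_j=(M^pZ_j)^{\alpha/\alpha_j}S_j$. Accept $\vec V$ with probability $\exp(-\sum_jc_jV_j)$, and otherwise return to step 2 with the same $M$.*
4. *Draw iid unit exponentials $\epsilon_i$ and return $U_i=\varphi_j(\epsilon_i/V_j)$ for $i\in G_j$.*

*One pass through step 2 uses at most $J(J-1)/2$ pairs on average. If $\kappa=0$, one pass suffices.*

*Proof.* The density of $A$ is $v^{-1}(v-1)^{-\alpha}/(\Gamma(\alpha)\Gamma(1-\alpha))$ on $(1,\infty)$. Integrating (9) in its first variable over $(s,\infty)$ therefore gives, for a proposed pair,

$$\mathbb E[e^{-sA-tW}]=\omega_2(s^\alpha+t^\alpha).$$

By symmetry $W$ has the law of $A$, so $W>1$ and $W^{-k\alpha}$ is a probability.

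With $t=x^p$, the identity reads $\mathbb E[e^{-sA}\omega_1(W^\alpha x)]=\omega_2(s^\alpha+x)$. We integrate $k$ times over $(x,\infty)$ and determine the constant at $s=x=0$. This yields

$$\frac{\mathbb E[W^{-k\alpha}e^{-sA}\,\omega_{k+1}(W^\alpha x)]}{\mathbb E[W^{-k\alpha}]}=\omega_{k+2}(s^\alpha+x).$$

Suppose that $\vec Z$ has Laplace transform $\omega_{k+1}(\sum_{j\le k+1}s_j^\alpha)$ before round $k$, as is true for $k=0$. The last identity shows that it has Laplace transform $\omega_{k+2}(\sum_{j\le k+2}s_j^\alpha)$ afterwards. After step 2 we therefore have

$$\mathbb E\Big[\exp\Big(-\sum_js_jZ_j\Big)\Big]=\omega\Big(\sum_js_j^\alpha\Big). \tag{14}$$

Given $M$, the proposal in step 3 has Laplace transform $\omega(M\sum_js_j^{\alpha_j})$. It is accepted with probability $\omega(M\kappa)>0$, and the accepted vector has conditional Laplace transform

$$\omega\Big(M\sum_j(c_j+s_j)^{\alpha_j}\Big)\Big/\omega(M\kappa).$$

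By (4), the mean of this expression is $\varphi(\sum_jg_j(s_j))$, so Lemma 2.1 applies.

Finally, the acceptance probability in round $k$ is

$$\mathbb E[A^{-k\alpha}]=\frac1{k+1}\cdot\frac{\Gamma(1+(k+1)\alpha)}{\Gamma(1+\alpha)\Gamma(1+k\alpha)}\ge\frac1{k+1},$$

by log-convexity of $\Gamma$. Summing the reciprocals gives the bound $J(J-1)/2$. $\square$

Evaluating (8) requires only elementary functions and monotone root searches. No quadrature or series truncation is involved.

**Example 3.7.** For $\alpha=1/2$ one finds $\Lambda(y)=v/(v-1)+(v-1)y$, so that $Y=0$ and $1/A+1/W=1$. Step 2 becomes stick-breaking, and $(1/Z_1,\dots,1/Z_J)$ is Dirichlet distributed with all parameters $1/2$. In this case (14) amounts to the Dirichlet identity of [2]. For $J=2$ and $g_j(s)=\sqrt s$, the choice $M=1$ gives the outer generator $\operatorname{erfc}(x)$, which is not even $3$-monotone. The inner generators are $\operatorname{erfc}(\sqrt x)$, and the frailties are $1/\sin^2\Theta$ and $1/\cos^2\Theta$ for a uniform angle $\Theta$.

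For every $\alpha\le1/2$, Theorem 3.1 and (14) also solve a one-sided version of Eaton's problem [4]. The positive random vectors $\vec V$ such that $\sum_js_jV_j$ has the law of $(\sum_js_j^\alpha)^{1/\alpha}V_1$ for all $\vec s\ge0$ are exactly the scale mixtures of $\vec Z$.

### 3.4 General links and negative dependence

**Corollary 3.8** (Maximal nesting conditions). *Let $0<\alpha\le1/2$.*

*(a) A generator $\varphi\in\Phi_J$ is compatible with all links satisfying $I(\alpha)$ if and only if it satisfies $O(\alpha,0)$.*

*(b) Links $g_1,\dots,g_J$ are compatible with all generators satisfying $O(\alpha,0)$ if and only if they satisfy $I(\alpha)$.*

*Proof.* Under $O(\alpha,0)$, the function $\varphi(\sum_js_j^\alpha)$ is completely monotone by Theorem 3.1. Substituting the Bernstein functions $g_j^p$ proves both "if" parts. Necessity in (a) follows from Theorem 3.1 with $g_j(s)=s^\alpha$.

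For necessity in (b), note that $\omega(m\sum_ig_i(s_i))$ is a Laplace transform for every $m>0$. Fix $j$. In each variable $s_i$ with $i\ne j$, subtract the value at $g_i^{-1}(\delta)$ from the value at $0$. The result is completely monotone in $s_j$. Divided by $\delta^{J-1}$, it tends to a positive multiple of $\exp(-m^pg_j(s_j)^p)$ as $\delta\downarrow0$. By (F1) and (F2), $g_j^p$ is a Bernstein function. $\square$

**Remark 3.9** (Dropping complete monotonicity on both levels). Let $\alpha\le1/2$, let $\varphi$ satisfy $O(\alpha,0)$, and suppose only that each $g_j^p$ is $d_j$-alternating. By the proof of [12, Lemma 3.1], $\exp(-rg_j^p)\in\Phi_{d_j}$ for all $r>0$. Given $M$ and $\vec Z$, simulate the groups independently as in that lemma, using radial variables with Williamson-$d_j$-transforms $\exp(-M^pZ_jg_j^p)$. By (14) and (4), the joint survival function is $\varphi(\sum_jg_j(\sum_{i\in G_j}x_i))$. Hence (2) is a copula for these group sizes and can be simulated, although no generator needs to be completely monotone.

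**Corollary 3.10** (Smallest outer copula). *In the setting of Theorem 3.1, let $\kappa=0$ and $\alpha_2\le1/2$. Every compatible $\varphi$ satisfies $C_{\varphi,J}\ge C_{\omega,J}$ pointwise. This bound is attained, and it lies below the independence copula. For $J=2$, the smallest possible Kendall's tau between the groups is*

$$1-\frac{2\,\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}.$$

*Proof.* The function $\omega$ is the survival function of $X=\xi^\alpha B'$, where $B'\sim\mathrm{Beta}(1,J-1)$ is independent of $\xi$. By (4), $\varphi$ is the survival function of $X/M$, with $M$ independent of $X$.

The density of $\log X$ is log-concave, being a convolution of log-concave densities. Adding an independent variable to such a variable does not decrease any distance between two quantiles [20, Theorem 3.B.7]. Hence $k=\omega^{-1}\circ\varphi$ has $k(x)/x$ non-increasing, and so $k$ is subadditive. With $u_j=\varphi(x_j)$ we obtain

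$$C_{\varphi,J}(\vec u)=\omega\Big(k\Big(\sum_jx_j\Big)\Big)\ge\omega\Big(\sum_jk(x_j)\Big)=C_{\omega,J}(\vec u).$$

The generator $\omega$ is compatible by Theorem 3.1. It is log-concave, being an iterated tail integral of $\omega_1$, and hence $\omega(\sum_jx_j)\le\prod_j\omega(x_j)$.

Kendall's tau is increasing in the copula, and for $C_{\omega,2}$ it equals $1-4\int_0^\infty x\,\omega'(x)^2dx$, see [9]. For $J=2$ we have $\omega'(x)=-\exp(-x^p)/\Gamma(1+\alpha)$. The integral and the duplication formula give the stated value. $\square$

The bound equals $1-4/\pi\approx-0.27$ at $\alpha=1/2$. It is about $-0.53$ at $\alpha=1/4$ and tends to $-1$ as $\alpha\downarrow0$.

## 4 Conclusion

For power links with at most one exponent above $1/2$, the outer generators that join $J$ groups of arbitrary size have been determined completely. They are described by a single univariate condition, or equivalently by a unique mixing law, and they need not even be $(J+1)$-monotone. When all exponents are at most $1/2$, the resulting copulas can be simulated exactly.

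If two exponents exceed $1/2$, our condition is necessary but not sufficient, and the exact class remains unknown. In particular, we do not know whether for equal exponents in $(1/2,1)$ it still consists of the mixtures built from a single generator.

## References

[1] Berg, C., J. P. R. Christensen, and P. Ressel (1984). *Harmonic Analysis on Semigroups*. Springer, New York.

[2] Cambanis, S., R. Keener, and G. Simons (1983). On $\alpha$-symmetric multivariate distributions. *J. Multivariate Anal.* 13(2), 213–233.

[3] Cossette, H., S.-P. Gadoury, É. Marceau, and I. Mtalai (2017). Hierarchical Archimedean copulas through multivariate compound distributions. *Insurance Math. Econom.* 76, 1–13.

[4] Eaton, M. L. (1981). On the projections of isotropic distributions. *Ann. Statist.* 9(2), 391–400.

[5] Gneiting, T. (1998). On $\alpha$-symmetric multivariate characteristic functions. *J. Multivariate Anal.* 64(2), 131–147.

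[6] Górecki, J., M. Hofert, and O. Okhrin (2021). Outer power transformations of hierarchical Archimedean copulas: Construction, sampling and estimation. *Comput. Statist. Data Anal.* 155, 107109.

[7] Hering, C., M. Hofert, J.-F. Mai, and M. Scherer (2010). Constructing hierarchical Archimedean copulas with Lévy subordinators. *J. Multivariate Anal.* 101(6), 1428–1433.

[8] Hofert, M. (2011). Efficiently sampling nested Archimedean copulas. *Comput. Statist. Data Anal.* 55(1), 57–70.

[9] Joe, H. (1997). *Multivariate Models and Dependence Concepts*. Chapman & Hall, London.

[10] Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Ann. Probab.* 3(4), 697–707.

[11] Kimberling, C. H. (1974). A probabilistic interpretation of complete monotonicity. *Aequationes Math.* 10, 152–164.

[12] Mai, J.-F. (2019). Simulation algorithms for hierarchical Archimedean copulas beyond the completely monotone case. *Depend. Model.* 7, 202–214.

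[13] McNeil, A. J. (2008). Sampling nested Archimedean copulas. *J. Stat. Comput. Simul.* 78(5-6), 567–581.

[14] McNeil, A. J. and J. Nešlehová (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37(5B), 3059–3097.

[15] Opial, Z. (1961). Sur les périodes des solutions de l'équation différentielle $x''+g(x)=0$. *Ann. Polon. Math.* 10, 49–72.

[16] Ressel, P. (2018). A multivariate version of Williamson's theorem, $\ell^1$-symmetric survival functions, and generalized Archimedean copulas. *Depend. Model.* 6, 356–368.

[17] Rezapour, M. (2015). On the construction of nested Archimedean copulas for $d$-monotone generators. *Statist. Probab. Lett.* 101, 21–32.

[18] Schilling, R. L., R. Song, and Z. Vondraček (2012). *Bernstein Functions*. Second edition. De Gruyter, Berlin.

[19] Scott, A. D. and A. D. Sokal (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.* 213(2), 323–392.

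[20] Shaked, M. and J. G. Shanthikumar (2007). *Stochastic Orders*. Springer, New York.

[21] Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press, Princeton.

[22] Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23, 189–207.

[23] Yang, C. and D. Li (2026). Archimedean copula inference via Taylor-mode AD. arXiv:2605.23134.

[24] Zolotarev, V. M. (1986). *One-dimensional Stable Distributions*. American Mathematical Society, Providence.
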